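# Polylogarithmically Many Row and Column Aggregations Suffice for Policy Evaluation and Optimal Stopping

Claude

*Autonomous unpublished manuscript*

A randomized procedure is given for finite discounted Markov decision processes (MDPs) whose transition matrices are seen only through aggregations. An aggregation is a product of a matrix or its transpose with a vector of weights, computed to inverse polynomial accuracy. For every transition matrix, policy evaluation and optimal stopping are shown to need a number of aggregations that is polylogarithmic in the number of states, the horizon $1/(1-\beta)$ and the inverse accuracy. No symmetry, sparsity or mixing is assumed. For a general MDP the number per action is larger by a factor of at most $1+J$, where $J$ is the expected discounted number of changes of action under an optimal policy. The auxiliary computation is polynomial but uses at least quadratic storage. If the transition probabilities can instead be read in sequence, the same bounds hold for the number of sweeps, with storage nearly linear in the number of state-action pairs.

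*Subject classifications:* finite state Markov decision processes; linear programming, algorithms.

---

WHEN A TRANSITION matrix is too large to be held in core, an algorithm can still form weighted sums of its columns or rows. One such sum costs about as much as one iteration of successive approximations, a method that needs on the order of $H=1/(1-\beta)$ iterations per digit of accuracy. Mendelssohn [1982] used primal and dual weights to form a master problem from these sums. He expected faster convergence than successive approximations, but gave no rate. The question behind his proposal is how many aggregations are really needed.

The procedure below also uses primal and dual weights and a master problem. It differs from Mendelssohn's in that the weights are random and of both signs, and the master keeps the original states. The scaling by dual weights and the measure of approximation come from Cohen et al. [2016, 2017], whose algorithms read the individual entries of the matrix. The master is fitted by matrix multiplicative weights (Arora and Kale [2016]) along a homotopy, as Jambulapati et al. [2023] did for symmetric Laplacians.

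The main result is that, for every nonnegative $N\times N$ matrix $P$ with row sums at most one, the equations $v=c+\beta Pv$ and $v=\min(g,\,c+\beta Pv)$ can be solved to relative error $\epsilon$ with $\operatorname{polylog}(NH/\epsilon)$ aggregations. The same holds for Leontief systems and for replacement problems. For an arbitrary MDP, the horizon is replaced by the expected discounted number of times that an optimal policy changes its action.

The earlier bounds known to the author for an arbitrary $P$ are polynomial in $H$ or $N$. The behavior of the aggregation methods of Schweitzer et al. [1985] and Bertsekas and Castañon [1989] depends on the partition, as do the local rates of Earle and Van Koten [2022]. Jin et al. [2025] use about $H/h$ products together with $h^2$ sampled transitions per state-action pair, for any $1\le h\le H$. Methods confined to the span of their residuals cannot improve on successive approximations in the worst case (Goyal and Grand-Clément [2023]). For general linear systems, any method needs a number of products proportional to the condition number, even with randomization and the transpose (Dereziński et al. [2026]). Nonnegativity therefore makes an exponential difference.

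In the symmetric case each entry contributes a square to a quadratic form, and a random projection preserves these squares one at a time. A nonsymmetric matrix also carries flow around cycles, whose contributions have both signs and may cancel. The new ingredient, Lemma 2.1, shows that a random projection still preserves the total, simultaneously for all candidate masters near the true matrix.

The procedure is not offered as a practical one. The power of the logarithm is large, and fitting the master requires semidefinite programs with $N^2$ variables. Theorem 2.4 removes the storage burden when entries can be read individually. If the action changes in most periods, then $J$ is of order $H$ and nothing is gained.

## 1. THE MODEL

There are $N$ states and $K$ actions. Action $k$ has a known cost vector $c_k\in[0,1]^N$ and a nonnegative transition matrix $P_k$ with row sums at most one. The discount factor is $\beta\in[0,1)$. The minimal expected cost $\bar v$ is the unique solution of

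$$v=\min_k\,(c_k+\beta P_kv).\tag{1.1}$$

Fix any $\Gamma\ge 2NKH$. The aim is to find $\bar v$ to within $1/\Gamma$ in every coordinate, with probability at least $1-1/\Gamma$.

An *aggregation* takes an action $k$ and a vector $x$, and returns $P_kx$ or $P_k^{\top}x$. Each coordinate of the answer may have an arbitrary error of size at most $\Gamma^{-C_0}\|x\|_\infty$, where $C_0$ is a sufficiently large absolute constant. Thus the matrix cannot be encoded in the low-order digits of one product. A *sweep* consists of one aggregation of each kind for each action. Other operations are counted in real arithmetic.

Fix a stationary deterministic optimal policy. Let $\sigma_1<\sigma_2<\cdots$ be the periods in which its action differs from that of the preceding period, with $\beta^\infty=0$. Define

$$J=\max_i\ \mathbb E_i\sum_{n\ge1}\beta^{\sigma_n}\ <\ H.\tag{1.2}$$

The procedure does not need to know $J$.

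Consider now one matrix $P$. For a positive vector $u$, put $U=\operatorname{diag}(u)$ and $W=\beta UP$. Call $u$ *balancing* if, for every $i$, $1/2\le u_i\le\Gamma$ and the $i$th row sum and $i$th column sum of $W$ are at most $u_i-1/\Gamma$. Let $\mathcal M$ be the set of nonnegative matrices whose $i$th row and column sums are at most $u_i-1/(2\Gamma)$.

Border each $X\in\mathcal M$ with a state $0$, by setting $X_{i0}=u_i-\sum_{j\ge1}X_{ij}$ and $X_{0j}=u_j-\sum_{i\ge1}X_{ij}$. Expanding the squares shows that, for $f_0=0$,

$$f^{\top}(U-X)f=\mathcal E_X(f):=\tfrac12\sum_{i,j=0}^{N}X_{ij}(f_i-f_j)^2.\tag{1.3}$$

Let $S$ be the symmetric part of $U-W$, and write $\|f\|^2=f^{\top}Sf$. By (1.3),

$$\Gamma^{-1}I\preceq S\preceq 2\Gamma I.\tag{1.4}$$

A *master matrix* is any $\hat W\in\mathcal M$ such that

$$|y^{\top}(W-\hat W)x|\le\tfrac14\|y\|\,\|x\|\qquad\text{for all }x,y.\tag{1.5}$$

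Four known results are used in Section 2. Norms of matrices are spectral norms, and $|\cdot|$ applied to a vector is the Euclidean norm.

(A) For every pseudometric space of $n\ge2$ points and every $r>0$, there is a family of subsets, called clusters, with the following properties for some $\Delta=O(\log n)$. Each closed ball of radius $r$ lies in a cluster, each cluster has diameter at most $\Delta r$, and each point lies in at most $\Delta$ clusters (Awerbuch and Peleg [1990]).

(B) Let $G$ have $m$ columns and independent normal entries of mean $0$ and variance $1/m$. For fixed vectors $a,b$ and $0<\omega<1$, the inequality $|\langle G^{\top}a,G^{\top}b\rangle-\langle a,b\rangle|\le\omega|a||b|$ fails with probability at most $4e^{-\Omega(\omega^2m)}$. This is the Johnson–Lindenstrauss bound, applied to the sum and the difference of $a/|a|$ and $b/|b|$.

(C) Let $E_1,\dots,E_T$ be symmetric $n\times n$ matrices of norm at most one, and let $0<\alpha\le1$. Let $\rho_t$ be $\exp(\alpha\sum_{s<t}E_s)$ divided by its trace. Then (Arora and Kale)

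$$\lambda_{\max}\Big(\sum_tE_t\Big)\le\sum_t\operatorname{tr}(\rho_tE_t)+\alpha T+\frac{\ln n}{\alpha}.$$

(D) Let $Z_c$ be $n\times n$ matrices with $\|\sum_cZ_cZ_c^{\top}\|\le s^2$ and $\|\sum_cZ_c^{\top}Z_c\|\le s^2$. With independent fair signs, $\Pr\{\|\sum_c\pm Z_c\|\ge t\}\le2n\,e^{-t^2/(2s^2)}$ (Tropp [2012]).

## 2. THE ALGORITHM AND ITS PROPERTIES

The procedure starts from the vector $v$ with all coordinates equal to $H$.

*Step (i).* For each action $k$, compute balancing weights $u_k$ for $P_k$, as in the proof of Theorem 2.2.

*Step (ii).* For each $k$, compute a master matrix $\hat W_k$, as in the proof of Theorem 2.1.

*Step (iii).* For each $k$, put $y^0=0$. For $O(\log\Gamma)$ values of $t$, obtain $P_ky^t$ by an aggregation and let $y^{t+1}$ solve the master problem

$$y=\min\{v,\ c_k+\beta P_ky^t+U_k^{-1}\hat W_k(y-y^t)\}.\tag{2.1}$$

Call the last iterate $y_k$.

*Step (iv).* Replace $v$ by $\min_ky_k$, and use one sweep to compute the residual of $v$ in (1.1). Stop if its maximum norm is at most $3/(4H\Gamma)$. Otherwise return to Step (iii).

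*Comment.* Problem (2.1) is an optimal stopping problem with known coefficients, and hence a linear program. Steps (iii) and (iv) are the iterated stopping scheme of impulse control (Bensoussan and Lions [1984]). The substance of the procedure is in Step (ii), which rests on the following lemma. The decomposition by scales in its proof was suggested by the div-curl estimates of Coifman et al. [1993].

**LEMMA 2.1.** *Let $V$ be a set of $n\ge2$ points with a pseudometric $d$ of diameter at most $\Lambda$, where $\Lambda\ge2$. Let $\mathcal E(f)=\sum_{i,j}a_{ij}(f_i-f_j)^2$, where $a_{ij}\ge0$ and $\sum a_{ij}d(i,j)^2\le1$. Let $D$ be a matrix on $V$ with zero row and column sums such that*

*(a) $|f^{\top}Dg|\le\mathcal E(f)^{1/2}\mathcal E(g)^{1/2}$ for all $f,g$;*

*(b) $\sum_{i,j}|D_{ij}|\,d(i,j)^2\le6$ and $\sum_{i\ne j}|D_{ij}|\le\Lambda^2$.*

*Suppose that $\Phi$ satisfies, for all $i,i',j,j'$,*

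$$|\Phi(i,j)-\Phi(i,j')-\Phi(i',j)+\Phi(i',j')|\le d(i,i')\,d(j,j').\tag{2.2}$$

*Then $|\sum_{i,j}D_{ij}\Phi(i,j)|=O(\log^4n\,\log\Lambda)$.*

*Proof.* Extend $\Phi$ bilinearly to signed measures, and let $e_i$ be the unit mass at $i$.

(i) *Partitions of unity.*

Put $r_l=2^l/\Lambda$ for $l=0,\dots,L$, where $L=\lceil2\log_2\Lambda\rceil$. For $l<L$ take the clusters given by (A) with radius $r_l$. For $l=L$ take the single cluster $V$. For a cluster $C$ of level $l$, choose a point $p_C\in C$ and define

$$t_C(i)=d(i,V\setminus C)/r_l,\qquad \psi_C=\min\{\tfrac12,(t_C-\tfrac12)^+\},\qquad \chi_C=\min\{1,4t_C\},$$

with $t_V=\infty$. At every point, some cluster of level $l$ has $\psi_C=1/2$. Hence $\pi_C=\psi_C/\sum_{C'}\psi_{C'}$, where the sum is over level $l$, is well defined.

Each $\psi_C$ vanishes outside $C$ and has Lipschitz constant $1/r_l$. At most $2\Delta$ clusters of level $l$ contain $i$ or $j$. Normalizing a nonnegative vector of sum at least $1/2$ multiplies $\ell_1$ distances by at most 4. Therefore

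$$\sum_C|\pi_C(i)-\pi_C(j)|\le8\Delta\,d(i,j)/r_l.\tag{2.3}$$

Also, if $\pi_C(i)>0$ and $d(i,j)\le r_l/4$, then $\chi_C(j)=1$.

(ii) *A telescoping sum.*

Put $\mu_l(i)=\sum_C\pi_C(i)\,e_{p_C}$, summed over level $l$. Since $D$ has zero row sums, the quantity to be bounded equals $\sum D_{ij}\Phi(e_i,e_j-e_i)$. In the first argument substitute

$$e_i=(e_i-\mu_0(i))+\sum_{l<L}(\mu_l(i)-\mu_{l+1}(i))+e_{p_V}.$$

The last term contributes zero, because the row and column sums of $D$ vanish. By (2.2), (b) and the Cauchy–Schwarz inequality, the first term contributes at most $\Delta r_0\sum|D_{ij}|d(i,j)\le\sqrt6\,\Delta$.

(iii) *One level.*

Fix $l<L$ and write $r=r_l$. Let $\nu=(C,C')$ range over intersecting pairs of clusters of levels $l$ and $l+1$. Define

$$f_\nu=\pi_C\pi_{C'},\qquad g_\nu(j)=\Phi(e_{p_C}-e_{p_{C'}},\,e_j-e_{p_C}),\qquad h_\nu=\min(\chi_C,\chi_{C'})\,g_\nu.$$

Then $\sum_\nu f_\nu=1$ and $\mu_l(i)-\mu_{l+1}(i)=\sum_\nu f_\nu(i)(e_{p_C}-e_{p_{C'}})$. The contribution of level $l$ is therefore

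$$\sum_\nu\sum_{i,j}D_{ij}f_\nu(i)\,\big(g_\nu(j)-g_\nu(i)\big).\tag{2.4}$$

Since $d(p_C,p_{C'})\le3\Delta r$, inequality (2.2) shows that $g_\nu$ has Lipschitz constant $3\Delta r$ and that $|g_\nu|\le3\Delta^2r^2$ on $C$. The cutoff $\min(\chi_C,\chi_{C'})$ vanishes outside $C\cap C'$ and has Lipschitz constant $4/r$. Thus $h_\nu$ has Lipschitz constant $15\Delta^2r$.

Replace $g_\nu$ by $h_\nu$ in (2.4). By the last sentence of part (i), terms with $d(i,j)\le r/4$ are unchanged. The total change is therefore at most

$$18\Delta^2\sum_{d(i,j)>r_l/4}|D_{ij}|\,r_l\,d(i,j).\tag{2.5}$$

After the replacement, (2.4) equals $\sum_\nu f_\nu^{\top}Dh_\nu$, because $D$ has zero row sums. Applying (2.3) at both levels gives

$$\sum_\nu(f_\nu(i)-f_\nu(j))^2\le\big(12\Delta\,d(i,j)/r\big)^2.$$

At most $2\Delta^2$ of the functions $h_\nu$ are nonzero at $i$ or $j$, so

$$\sum_\nu(h_\nu(i)-h_\nu(j))^2\le2\Delta^2\big(15\Delta^2r\,d(i,j)\big)^2.$$

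Multiply both inequalities by $a_{ij}$ and sum. By (a) and the Cauchy–Schwarz inequality,

$$\Big|\sum_\nu f_\nu^{\top}Dh_\nu\Big|\le\Big(\sum_\nu\mathcal E(f_\nu)\Big)^{1/2}\Big(\sum_\nu\mathcal E(h_\nu)\Big)^{1/2}\le180\sqrt2\,\Delta^4.$$

(iv) *Summation.*

For fixed $i,j$, the radii $r_l<4d(i,j)$ sum to at most $8d(i,j)$. By (b), the errors (2.5) total at most $864\Delta^2$ over all levels. The whole sum is $O(\Delta^4L)$. ∎

**THEOREM 2.1.** *Given balancing weights for $P$, a master matrix can be computed, with probability at least $1-\Gamma^{-3}$, from $O(\log^{14}\Gamma)$ aggregations and $\operatorname{poly}(N,\log\Gamma)$ further operations. It satisfies (1.5) with $1/5$ in place of $1/4$.*

*Proof.* A product with $W$ or $W^{\top}$ costs one aggregation.

(i) *A homotopy.*

Put $S_\gamma=S+\gamma U$ and $\|B\|_\gamma=\|S_\gamma^{-1/2}BS_\gamma^{-1/2}\|$. The row and column sums of $W$ are at most $u$, so $|y^{\top}Wx|^2\le(y^{\top}Uy)(x^{\top}Ux)$. Thus $X=0$ satisfies $\|W-X\|_{10}\le1/10$.

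A *stage* starts from $X\in\mathcal M$ with $\|W-X\|_{2\gamma}\le1/10$, and produces $X'\in\mathcal M$ with $\|W-X'\|_\gamma\le1/10$. After $O(\log\Gamma)$ stages $\gamma\le\Gamma^{-2}$. Then $S_\gamma\preceq2S$ by (1.4), and the theorem follows. It remains to construct a stage.

(ii) *The construction of a stage.*

Since $S_{2\gamma}\preceq2S_\gamma$, the starting matrix has $\|W-X\|_\gamma\le1/5$. Let $\hat S$ be the symmetric part of $U-X+\gamma U$. This matrix is known, and

$$\tfrac45S_\gamma\preceq\hat S\preceq\tfrac65S_\gamma.\tag{2.6}$$

Define

$$Z(B)=\hat S^{-1/2}B\hat S^{-1/2},\qquad F(B)=\begin{pmatrix}0&Z(B)\\Z(B)^{\top}&0\end{pmatrix},\qquad \mathcal C=\{Y\in\mathcal M:\|Z(Y-X)\|\le\tfrac12\}.$$

By (2.6), $\|Z(W-X)\|\le1/4$. Hence $W\in\mathcal C$, and $\|Z(W-Y)\|\le3/4$ for all $Y\in\mathcal C$.

Put $\alpha=1/40$ and $T=\lceil1600\ln2N\rceil$. For $t=1,\dots,T$, a matrix $Y_t\in\mathcal C$ is chosen as follows. Write $E_s=F(W-Y_s)$ and $A=(\alpha/2)\sum_{s<t}E_s$. Let $y_1,\dots,y_N,x_1,\dots,x_N$ be the rows, in that order, of

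$$\tau^{-1/2}\operatorname{diag}(\hat S^{-1/2},\hat S^{-1/2})\,e^{A},\qquad \tau=\operatorname{tr}e^{2A}.$$

Draw a fresh Gaussian matrix $G$ with $2N$ rows and $m$ columns, as in (B). Put $y_i'=G^{\top}y_i$ and $x_j'=G^{\top}x_j$. Choose $Y_t\in\mathcal C$ to maximize $\sum Y_{ij}\langle y_i',x_j'\rangle$ to within $1/200$. Since $W\in\mathcal C$,

$$\sum_{i,j}(W-Y_t)_{ij}\langle y_i',x_j'\rangle\le1/200.\tag{2.7}$$

The output of the stage is $X'=T^{-1}\sum_tY_t$.

(iii) *The choice of $Y_t$ needs $O(m\log\Gamma)$ aggregations.*

The eigenvalues of $A$ occur in opposite pairs, so $\tau\ge1$. It therefore suffices to maximize the objective without the factor $1/\tau$, and this requires only $e^AG$.

Now $\|A\|\le\alpha T/2=O(\log 2N)$. Except with negligible probability, $\|G\|\le\Gamma^{O(1)}$. The Taylor polynomial of degree $O(\log\Gamma)$ thus gives $e^AG$ to within any fixed power of $1/\Gamma$. Each multiplication of a column by $A$ takes one product with $W$ and one with $W^{\top}$.

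An error in one of these products is magnified by at most $e^{\|A\|}\Gamma^{O(1)}=\Gamma^{O(1)}$. If $C_0$ is large enough, the computed objective is consequently within $1/1000$ of the exact one throughout $\mathcal C$.

The set $\mathcal C$ is convex, has a polynomial separation procedure, and lies in a ball of radius $\Gamma^{O(1)}$. It contains a ball of radius $\Gamma^{-O(1)}$ around a matrix obtained by raising all entries of $W$ slightly. The ellipsoid method therefore finds $Y_t$ in polynomial time (Grötschel et al. [1988]).

(iv) *The projected objective is accurate at $Y_t$.*

Put $x_0=y_0=0$, and for $i,j\in\{0,\dots,N\}$ define

$$d(i,j)^2=|x_i-x_j|^2+|y_i-y_j|^2,\qquad \Phi(i,j)=\omega^{-1}\big(\langle y_i',x_j'\rangle-\langle y_i,x_j\rangle\big).$$

Apply (B) to the $(N+1)^4$ pairs $(y_i-y_{i'},\,x_j-x_{j'})$, all of which are determined before $G$ is drawn. With $m=O(\omega^{-2}\log\Gamma)$, condition (2.2) holds except with probability $\Gamma^{-c}$, for any fixed $c$.

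Let $\mathcal E(f)=\mathcal E_X(f)+\gamma\sum_iu_i(f_i-f_0)^2$. This equals $f^{\top}\hat Sf$ when $f_0=0$. Summing $\mathcal E$ over all coordinates of the vectors $x_i$ and $y_i$ gives $\operatorname{tr}e^{2A}/\tau=1$. This is the normalization required in Lemma 2.1.

Take *any* $Y\in\mathcal C$. Let $D$ be the difference of the bordered matrices $W$ and $Y$, with $D_{00}$ chosen to make row $0$ sum to zero. Then all row and column sums of $D$ vanish. The hypotheses of the lemma are checked as follows.

- Condition (a) follows from $\|Z(W-Y)\|\le3/4$, after constants are subtracted from $f$ and $g$.
- By (2.6), $\mathcal E_W\le\frac54\mathcal E$. By the definition of $\mathcal C$, $\mathcal E_Y\le\frac32\mathcal E$. Hence $\sum|D_{ij}|d(i,j)^2\le\sum(W_{ij}+Y_{ij})d(i,j)^2\le2(\frac54+\frac32)<6$.
- The entries of each bordered matrix sum to at most $2N\Gamma\le\Gamma^2$. By (1.4) and (2.6), $\sum_i(|x_i|^2+|y_i|^2)\le5\Gamma/4$. Hence $\Lambda=3\Gamma$ is admissible.

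The lemma gives, for all $Y\in\mathcal C$ simultaneously,

$$\Big|\sum_{i,j}(W-Y)_{ij}\big(\langle y_i',x_j'\rangle-\langle y_i,x_j\rangle\big)\Big|=O(\omega\log^5\Gamma).$$

Choose $\omega=\Theta(\log^{-5}\Gamma)$ so that this is at most $1/100$. The bound applies to $Y_t$, although $Y_t$ depends on $G$. With $\rho_t=e^{2A}/\tau$, inequality (2.7) now yields

$$\operatorname{tr}(\rho_tE_t)=2\sum_{i,j}(W-Y_t)_{ij}\langle y_i,x_j\rangle\le\tfrac{3}{100}<\tfrac1{30}.$$

(v) *The stage succeeds.*

By (C),

$$\|Z(W-X')\|=\lambda_{\max}\Big(T^{-1}\sum_tE_t\Big)\le\tfrac1{30}+\tfrac1{40}+\tfrac1{40}=\tfrac1{12}.$$

Then (2.6) gives $\|W-X'\|_\gamma\le1/10$. Since $m=O(\log^{11}\Gamma)$, a stage uses $O(Tm\log\Gamma)=O(\log^{13}\Gamma)$ aggregations. A union bound over all draws of $G$ completes the proof. ∎

One master matrix serves for a whole family of nonlinear equations. Call a map $\varphi$ *admissible* if $\varphi(s)_i=\varphi_i(s_i)$, where each $\varphi_i$ is nondecreasing and has Lipschitz constant at most one. The equations

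$$y=\varphi(\beta Py)\qquad\text{and}\qquad y=\varphi(\beta P^{\top}y)\tag{2.8}$$

then have unique solutions, by contraction in $\ell_\infty$ and in $\ell_1$ respectively. Theorem 2.2 is the main result.

**THEOREM 2.2.** *Let $P$ be any nonnegative matrix with row sums at most one. Fix a constant $c$, and take $C_0$ large enough in terms of $c$. There is a preliminary computation, using $O(\log^{15}\Gamma)$ aggregations and $\operatorname{poly}(N,\log\Gamma)$ operations, after which the following holds with probability at least $1-\Gamma^{-2}$. For every admissible $\varphi$, the solution $\bar y$ of either equation in (2.8) is found to within $\Gamma^{-c}\|\bar y\|_\infty$ with $O(\log\Gamma)$ further aggregations and as many master problems.*

*Proof.*

(i) *The master iteration contracts.*

Suppose that balancing weights and a master matrix are known. Starting from $y^0=0$, let $y^{t+1}$ solve

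$$y=\varphi\big(U^{-1}[\,Wy^t+\xi^t+\hat W(y-y^t)\,]\big).\tag{2.9}$$

Here $\xi^t$ is the error of the aggregation, so $\|\xi^t\|_\infty\le\eta\|y^t\|_\infty$ with $\eta=\Gamma^{1-C_0}$. The solution is unique because the row sums of $U^{-1}\hat W$ are less than one.

Put $z^t=y^t-\bar y$ and $z=z^{t+1}$. Admissibility gives

$$(\varphi_i(s)-\varphi_i(s'))^2\le(\varphi_i(s)-\varphi_i(s'))(s-s').$$

Apply this to the arguments of $\varphi$ in (2.9) and (2.8), multiply by $u_i$, and sum. The result is

$$z^{\top}(U-\hat W)z\le z^{\top}(W-\hat W)z^t+z^{\top}\xi^t.$$

By (1.5), the left side is at least $\frac34\|z\|^2$, and the first term on the right is at most $\frac14\|z\|\|z^t\|$. By (1.4), $\|f\|_\infty\le\Gamma^{1/2}\|f\|$ for every $f$. Hence, for $\eta\le1/(12\Gamma^2)$,

$$\|z^{t+1}\|\le\tfrac13\|z^t\|+2\Gamma^{3/2}\eta\|y^t\|_\infty\le\tfrac12\|z^t\|+2\Gamma^{3/2}\eta\|\bar y\|_\infty.$$

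It follows that

$$\|z^t\|_\infty\le\big(2^{1-t}\Gamma^{3/2}+4\Gamma^2\eta\big)\|\bar y\|_\infty.\tag{2.10}$$

For the second equation in (2.8), put $y=U\tilde y$. Then $\tilde y=\tilde\varphi(U^{-1}W^{\top}\tilde y)$, where $\tilde\varphi_i(s)=\varphi_i(u_is)/u_i$ is again admissible. Condition (1.5) is unchanged by transposition, so the same argument applies. Returning from $\tilde y$ to $y$ costs a factor of at most $2\Gamma$ in relative error.

(ii) *Balancing weights can be found.*

This part follows the homotopy of Cohen et al. [2016]. Put $\beta_n=\min(\beta,1-2^{-n})$. For $\beta_0=0$ the vector $\mathbf 1$ of ones is balancing.

Given balancing weights for $\beta_n$, compute a master matrix by Theorem 2.1. Part (i) then solves linear systems in $I-\beta_nP^{\top}$. The map

$$x\mapsto(I-\beta_nP^{\top})^{-1}\big(\mathbf 1+(\beta_{n+1}-\beta_n)P^{\top}x\big)$$

contracts $\ell_1$ distances by the factor $(\beta_{n+1}-\beta_n)/(1-\beta_n)\le1/2$. Its fixed point is $x^*=(I-\beta_{n+1}P^{\top})^{-1}\mathbf 1$, which satisfies $x^*\ge\mathbf 1$ and $\|x^*\|_1\le NH$.

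Thus $O(\log\Gamma)$ applications of the map, each accurate to a sufficiently high power of $1/\Gamma$, give $u$ with $\|u-x^*\|_1\le1/4$. Then $3/4\le u_i\le\Gamma$ and $(I-\beta_{n+1}P^{\top})u\ge\frac12\mathbf 1$. Also $u_i(1-\beta_{n+1})\ge1/\Gamma$. So $u$ is balancing for $\beta_{n+1}$.

There are $O(\log\Gamma)$ values of $n$. Each needs one master matrix and $O(\log^2\Gamma)$ other aggregations. A union bound gives the stated probability. ∎

*Comment.* Taking $\varphi_i(s)=c_i+s$ gives policy evaluation and, in the transposed form, Leontief systems with column sums at most $\beta$. Taking $\varphi_i(s)=\min(g_i,c_i+s)$ gives optimal stopping. Its transposed form gives the clearing vectors of Eisenberg and Noe [2001], when each firm owes at least a fraction $1-\beta$ of its debt outside the network. In these cases the master problems are linear programs.

Stationary distributions are covered as well. If $\sum_t\|\mu P^t-\pi\|_1\le R$, then $(1-\beta)\mu(I-\beta P)^{-1}$ is within $(1-\beta)R$ of $\pi$ in $\ell_1$. Given such a bound $R\ge1$, accuracy $\epsilon$ needs $\operatorname{polylog}(NR/\epsilon)$ aggregations.

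The next result covers replacement problems and the control of holding times, however often the action changes.

**COROLLARY 2.1.** *Suppose that*

$$P_k(i,j)=\theta_{ik}P(i,j)+\theta'_{ik}\delta_{ij}+\theta''_{ik}q(j),$$

*where the coefficients are known, nonnegative and sum to at most one, and $q$ is a known distribution. Then $\bar v$ is found to within $1/\Gamma$, with probability at least $1-1/\Gamma$, from $O(\log^{15}\Gamma)$ aggregations of $P$.*

*Proof.* Replace $q^{\top}v$ in (1.1) by a parameter $\zeta\in[0,H]$. The resulting solution $v_\zeta$ satisfies the first equation of (2.8), with the admissible map

$$\varphi_i(s)=\min_k\frac{c_k(i)+\beta\theta''_{ik}\zeta+\theta_{ik}s}{1-\beta\theta'_{ik}}.$$

The terminal cost $\zeta$ is paid at most once, and after at least one period. Hence $\|v_\zeta-v_{\zeta'}\|_\infty\le\beta|\zeta-\zeta'|$. The function $\zeta-q^{\top}v_\zeta$ therefore increases at rate at least $1/H$, and its root gives $v_\zeta=\bar v$.

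If this function is evaluated with error $\epsilon$, its sign can be mistaken only within $H\epsilon$ of the root. So $O(\log\Gamma)$ steps of bisection, each using Theorem 2.2, suffice. ∎

**THEOREM 2.3.** *For every MDP of Section 1, with probability at least $1-1/\Gamma$, Steps (i)–(iv) stop after*

$$O\big(\log^{15}\Gamma+(1+J)\log^2\Gamma\big)$$

*sweeps and return $v$ with $\|v-\bar v\|_\infty\le1/\Gamma$.*

*Proof.* Theorem 2.2 applies to all $K$ actions, except with probability $K\Gamma^{-2}\le1/\Gamma$. Let $\mathcal G_kv$ be the solution of $y=\min(v,c_k+\beta P_ky)$. This is the least cost of holding action $k$ until a stopping time and then paying $v$. Put $\mathcal Gv=\min_k\mathcal G_kv$. The map $\mathcal G$ is monotone and nonexpansive in the maximum norm, and $\mathcal G\bar v=\bar v$.

Take $v\ge\bar v$. From state $i$, one may hold the optimal action of $i$ and stop at time $\sigma_1$. With terminal cost $\bar v$ this rule costs exactly $\bar v(i)$. Writing $i_t$ for the state at time $t$, it follows that

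$$0\le(\mathcal Gv-\bar v)(i)\le\mathbb E_i\big[\beta^{\sigma_1}(v-\bar v)(i_{\sigma_1})\big].$$

By the strong Markov property,

$$\|\mathcal G^nv-\bar v\|_\infty\le\max_i\mathbb E_i[\beta^{\sigma_n}]\,\|v-\bar v\|_\infty.$$

The numbers $\beta^{\sigma_n}$ decrease with $n$, so (1.2) gives $\mathbb E_i[\beta^{\sigma_n}]\le J/n$. The error is therefore halved every $\lfloor2J\rfloor+1$ iterations. It is at most $1/(8H\Gamma)$ after $O((1+J)\log\Gamma)$ iterations.

Steps (iii) and (iv) apply $\mathcal G$ in $O(\log\Gamma)$ sweeps, with error at most any fixed power of $1/\Gamma$. These errors at worst add, since $\mathcal G$ is nonexpansive. As $J<H$, their total can be kept below $1/(8H\Gamma)$.

The true residual is then at most $1/(2H\Gamma)$. It is measured to within $1/(4H\Gamma)$, so the procedure stops. Whenever it stops, the true residual is at most $1/(H\Gamma)$, and hence $\|v-\bar v\|_\infty\le1/\Gamma$. ∎

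The last theorem concerns storage. Its proof combines Theorems 2.2 and 2.3 with the short cycle technique of Chu et al. [2018], which takes the place of Theorem 2.1.

**THEOREM 2.4.** *Suppose that a sweep reads the nonzero transition probabilities one at a time, in any order. Then the conclusion of Theorem 2.3 holds with $O(\log^3\Gamma+(1+J)\log^2\Gamma)$ sweeps, storage for $NK\operatorname{polylog}\Gamma$ numbers, and $\operatorname{poly}(\Gamma)$ operations. If the entries of $P$ are read in this way, the conclusion of Corollary 2.1 holds with $O(\log^3\Gamma)$ sweeps and the same bounds on storage and operations.*

*Proof.* It is shown first that a sparse master matrix can be built in one sweep.

Round the entries of $W$ down to multiples of a power of two of order $\Gamma^{-2}/100$. By (1.4), this can be done with error at most $\|x\|\|y\|/100$ in (1.5). Split each entry, by its binary digits, into arcs whose weights are powers of two. There are $b=O(\log\Gamma)$ possible weights. A set of arcs is called a *pool*, and its form is $\mathcal E(f)=\frac12\sum w(f_i-f_j)^2$, summed over its arcs $(i,j)$ of weight $w$.

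(i) *A large pool can be thinned.*

The *leverage* of an arc is the largest possible ratio of its term to $\mathcal E$. Leverages sum to at most $N$. Fix $\theta>0$, and suppose that the pool has $n\ge n_0=4N/\theta+16Nb$ arcs. At least half of them have leverage at most $\theta/2$. Estimates within a factor of two, obtainable by iteration in $O(n)$ storage, thus identify $n/2$ arcs of leverage at most $\theta$.

Regard these arcs as edges between $N$ row vertices and $N$ column vertices. Any $4N$ such edges contain a cycle of length at most $\ell=O(\log 2N)$. Indeed, repeatedly deleting vertices of degree at most two leaves a nonempty graph of minimum degree three. Disjoint cycles, each made of arcs of equal weight, can therefore be removed until fewer than $4Nb$ of the identified arcs remain. These cycles contain at least $n/4$ arcs.

On each cycle, double every other arc and delete the rest, choosing between the two alternatives by a fair coin. At least $n/8$ arcs disappear, and all row and column sums are preserved.

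Let $\pm\Xi_c$ be the change on cycle $c$, and let $\mathcal E_c$ be the form of that cycle. Since $\Xi_c$ has zero row and column sums, the values of $x$ and $y$ at one state of the cycle may be subtracted. Any two states of the cycle are joined by at most $\ell$ of its arcs. Hence

$$|y^{\top}\Xi_cx|\le2\ell^2\,\mathcal E_c(y)^{1/2}\mathcal E_c(x)^{1/2}.$$

Moreover $\mathcal E_c\le\ell\theta\,\mathcal E$ and $\sum_c\mathcal E_c\le\mathcal E$. In coordinates that make $\mathcal E$ the identity on its range, (D) therefore applies with $s^2=4\ell^5\theta$.

For any $\kappa=1/\operatorname{polylog}\Gamma$, a choice $\theta=1/\operatorname{polylog}\Gamma$ makes the total change in the bilinear form at most $\kappa\,\mathcal E(y)^{1/2}\mathcal E(x)^{1/2}$. The probability of failure is at most any fixed power of $1/\Gamma$. The form $\mathcal E$ itself changes by a factor within $1\pm\kappa$.

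(ii) *Pools are merged during the sweep.*

Cut the incoming arcs into pools of size $\lceil n_0\rceil$. Merge them in pairs along a binary tree, thinning at most six times after each merger to restore the size. Only $O(\log\Gamma)$ pools are held at once.

At each depth of the tree the pools are disjoint. By the Cauchy–Schwarz inequality, their errors add to at most $O(\kappa)$ relative to the sum of their forms. The original arcs have total form at most $\|f\|^2$. Taking $\kappa$ to be a small multiple of $1/\log\Gamma$ gives a master matrix with $N\operatorname{polylog}\Gamma$ nonzero entries.

(iii) *The remaining steps fit in core.*

The row and column sums of $\hat W$ are at most $u_i-1/(2\Gamma)$. Each master problem is thus a contraction of modulus at most $1-1/(2\Gamma^2)$. Successive approximations in core solve it to any fixed power of $1/\Gamma$, which adds only a negligible term to (2.10). Every aggregation can be computed during one sweep. Part (ii) of the proof of Theorem 2.2 now takes $O(\log^3\Gamma)$ sweeps, and the other counts are unchanged. ∎

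The same thinning can be applied to the output of Theorem 2.1, whose constant $1/5$ leaves room for it. The master problems can therefore be made sparse even when only aggregations are available.

## 3. CONCLUSION

Polylogarithmically many row and column aggregations determine a master problem that converges at a fixed geometric rate, for every transition matrix and every discount factor. Policy evaluation, optimal stopping and the replacement problems of Corollary 2.1 therefore need a number of aggregations that grows only polylogarithmically with the horizon. In a general MDP the count is governed by the number of changes of action. To this extent the advantage that Mendelssohn expected over successive approximations is real, and exponential, although it has been proven here for a different procedure.

No lower bound has been proven, and the dependence on $J$ is not claimed to be best possible. The most useful improvement would be to fit the master from aggregations alone in nearly linear time and storage. That would give a fast solver for every chain, such as one with a product structure, whose transition matrix can be applied to a vector quickly but cannot be written down.
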